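\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rv}{\mathrm{RV}_{\!n}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{example}{Example}

\title{A short proof of the central limit theorem for log-linear estimation in parabolic SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Bibinger and Bossert for least squares estimation of the curvature and the volatility of a parabolic SPDE from log realized volatilities. One bound on the variation in time of the heat kernel controls the bias, the variance and the dependence in space. Asymptotic normality then follows from Lyapunov's theorem for independent summands. The proof works for $m=o(\sqrt n)$ spatial and $n$ temporal observations and uses only second moments of the initial value. It also identifies exactly the spatial designs for which the asymptotic covariance matrix has the form given by Bibinger and Bossert.
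\end{abstract}

\section{Introduction}\label{sec1}
Power variations of time increments are a basic tool for calibrating stochastic partial differential equations (SPDEs) to discrete data, see \citet{BT20}, \citet{CH20} and \citet{Ch20}. \citet{BB22} observed that the logarithms of realized volatilities approximately follow a homoscedastic linear regression on the spatial coordinate. Their main result, Theorem 3 of that paper, is a bivariate central limit theorem (clt) for the resulting least squares estimator. We prove it here by an elementary argument.

The model is
\begin{equation}\label{spde}
\dd X_t(y)=\big(\theta_2\,\partial_y^2+\theta_1\,\partial_y+\theta_0\big)X_t(y)\,\dd t+\sigma\,\dd B_t(y),\qquad X_t(0)=X_t(1)=0,
\end{equation}
for $t\ge0$ and $y\in[0,1]$, where $\theta_2,\sigma>0$ and $\theta_0,\theta_1\in\R$. The cylindrical Brownian motion $B$ is independent of the initial value $X_0=\xi$. The construction of the mild solution and our condition on $\xi$, Assumption \ref{init}, are given in Section \ref{sec4.1}.

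\begin{assump}\label{obs}
The solution is observed at times $t_i=i\Delta_n$, $i=0,\dots,n$, with $\Delta_n=1/n$, and at points $\delta\le y_1<\dots<y_m\le1-\delta$, which may depend on $n$. Here $\delta\in(0,1/2)$ is fixed, $2\le m=m_n=o(\sqrt n)$, and $m\min_j(y_{j+1}-y_j)$ is bounded away from zero.
\end{assump}

Both assumptions are implied by those of \citet{BB22}, who require in particular that $m\to\infty$ and $m=\mathcal O(n^\rho)$ for some $\rho<1/2$. The parameters to be estimated and the statistics used for this are
\[
\kappa=\frac{\theta_1}{\theta_2},\qquad \sigma_0^2=\frac{\sigma^2}{\sqrt{\theta_2}},\qquad
\rv(y_j)=\sum_{i=1}^n\big(X_{t_i}(y_j)-X_{t_{i-1}}(y_j)\big)^2 .
\]

The original proof takes the expansions of the means, variances and covariances of realized volatilities from the spectral analysis of \citet{BT20}. It then verifies a mixing-type inequality for characteristic functions in order to apply a clt of \citet{PU97}. \citet[Proposition 3.1]{HT21} pointed out that such mixing arguments can be replaced by diagonalizing a Gaussian quadratic form and checking Lyapunov's condition, and we use their idea. It leaves most of the work to be done, namely the covariance asymptotics, the bias and the removal of a non-Gaussian initial value. For the heat equation on the real line, the covariances of increments were computed from the heat kernel by \citet[Lemma 2.1]{Sw07} at one spatial point, and by \citet[Proposition 2]{BT19} at two. The latter paper also reaches the analogue of the condition $m=o(\sqrt n)$, by a mixing argument. Our formula \eqref{cov} below is the counterpart of these computations on an interval.

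Our simplification is that these covariances need not be evaluated. The Frobenius distance between their matrix and that of independent fractional Gaussian noises is controlled by the total variation in time of a remainder of the heat kernel. The method of images and scaling bound this variation in a few lines. The resulting Lemma \ref{key} gives the bias, the limiting variance and Lyapunov's condition, and it also serves to remove the initial value. No Riemann approximation of spectral sums, stationary version of the solution or limit theorem for dependent variables is needed, and no result of the papers above is used.

Section \ref{sec2} states a clt for weighted sums of log realized volatilities and applies it to curvature estimation. Section \ref{sec3} contains the theorem of Bibinger and Bossert, together with a condition on the spatial design that is implicit in their proof. The proofs are in Section \ref{sec4}.

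\section{Weighted log realized volatilities and curvature estimation}\label{sec2}
Put $\alpha=\log(\sigma_0^2/\sqrt\pi)$ and define the errors $\varepsilon_j$ by the exact identity
\begin{equation}\label{llm}
Y_j:=\log\big(\rv(y_j)/\sqrt n\big)=\alpha-\kappa y_j+\varepsilon_j,\qquad j=1,\dots,m.
\end{equation}
The autocovariance function of fractional Gaussian noise with Hurst index $1/4$ is
\[
\gamma(h)=\tfrac12\big(|h+1|^{1/2}-2|h|^{1/2}+|h-1|^{1/2}\big),\qquad h\in\Z .
\]
It satisfies $\gamma(0)=1$ and $\gamma(h)=\mathcal O(|h|^{-3/2})$. The constant $\Gamma\approx0.75$ of \citet{BT20} and \citet{BB22} is given by
\[
\Gamma\pi=2\sum_{h\in\Z}\gamma(h)^2=2+\sum_{h\ge1}\big(2\sqrt h-\sqrt{h+1}-\sqrt{h-1}\big)^2 .
\]
In every linear statistic, the errors behave like independent $\mathcal N(0,\Gamma\pi/n)$ variables.

\begin{theorem}\label{weighted}
Let Assumptions \ref{obs} and \ref{init} hold. For any sequence of deterministic vectors $w=w^{(n)}\in\R^{m}$ with $\sum_jw_j^2=1$,
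\[
\sqrt n\sum_{j=1}^mw_j\varepsilon_j\tod\mathcal N(0,\Gamma\pi),\qquad n\to\infty .
\]
\end{theorem}

For instance, if $\sigma_0^2$ is known, the curvature can be estimated by $\hat\kappa=\sum_jy_j(\alpha-Y_j)/\sum_jy_j^2$. Taking $w_j$ proportional to $-y_j$ gives
\[
\Big(n\sum_{j=1}^my_j^2\Big)^{1/2}(\hat\kappa-\kappa)\tod\mathcal N(0,\Gamma\pi).
\]
When $m^{-1}\sum_jy_j^2\to(1-\delta+\delta^2)/3$, this is Theorem 1 of \citet{BB22}.

\section{Least squares estimation in the log-linear model}\label{sec3}
Let $\Phi$ be the $m\times2$ matrix with rows $(-y_j,1)$. The estimator of $\beta=(\kappa,\alpha)^\top$ proposed by \citet{BB22} is the least squares estimator in \eqref{llm},
\[
\hat\beta=\big(\hat\kappa^{LS},\hat\alpha^{LS}\big)^\top=(\Phi^\top\Phi)^{-1}\Phi^\top Y .
\]
This matrix formulation is also used by \citet{Bo23}. With $\bar y=m^{-1}\sum_jy_j$, $s_n^2=m^{-1}\sum_j(y_j-\bar y)^2$ and $J_n=m^{-1}\Phi^\top\Phi$, we have
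\begin{equation}\label{J}
J_n^{-1}=\frac1{s_n^2}\begin{pmatrix}1&\bar y\\ \bar y&\bar y^2+s_n^2\end{pmatrix}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{obs} and \ref{init} hold. Then, as $n\to\infty$,
\begin{equation}\label{normalized}
\sqrt{nm}\;J_n^{1/2}(\hat\beta-\beta)\tod\mathcal N(0,\Gamma\pi I_2).
\end{equation}
Moreover,
\begin{equation}\label{bb}
\sqrt{nm}\,(\hat\beta-\beta)\tod\mathcal N(0,\Sigma),\qquad
\Sigma=\frac{\Gamma\pi}{(1-2\delta)^2}\begin{pmatrix}12&6\\6&4(1-\delta+\delta^2)\end{pmatrix},
\end{equation}
holds if and only if
\begin{equation}\label{design}
\bar y\to\tfrac12\qquad\text{and}\qquad s_n^2\to\tfrac1{12}(1-2\delta)^2 .
\end{equation}
\end{theorem}

The clt \eqref{bb} is Theorem 3 of \citet{BB22}. Condition \eqref{design} holds for equidistant points with $y_1=\delta$, $y_m=1-\delta$ and $m\to\infty$, and more generally whenever the empirical distribution of the $y_j$ tends to the uniform distribution on $[\delta,1-\delta]$. It is not listed among the hypotheses of that theorem, but its proof uses it when averages over the $y_j$ are replaced by integrals. It does not follow from the other hypotheses.

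\begin{example}
Let $y_1,\dots,y_{m-1}$ be equidistant from $\delta$ to $1/2$, let $y_m=1-\delta$, and let $m\to\infty$. Then $m\min_j(y_{j+1}-y_j)\to1/2-\delta$, so the design is admissible in \citet{BB22}. However, $s_n^2\to(1-2\delta)^2/48$. By \eqref{J} and \eqref{normalized}, the asymptotic variance of $\hat\kappa^{LS}$ is $48\Gamma\pi/(1-2\delta)^2$, four times the value in \eqref{bb}.
\end{example}

Theorem \ref{main} thus proves \eqref{bb} for every admissible design for which it is true, and \eqref{normalized} provides confidence regions for all admissible designs. The first coordinate of \eqref{bb} is Theorem 2 of \citet{BB22}, whose estimator is $\hat\kappa^{LS}$ written in terms of pairwise differences. Their corollary for the volatility follows by the delta method.

\begin{cor}
Let Assumptions \ref{obs} and \ref{init} and condition \eqref{design} hold, and put $\hat\sigma_0^2=\sqrt\pi\exp(\hat\alpha^{LS})$. Then $\sqrt{nm}\,(\hat\kappa^{LS}-\kappa,\ \hat\sigma_0^2-\sigma_0^2)^\top$ converges in distribution to the centered normal law with covariance matrix $\diag(1,\sigma_0^2)\,\Sigma\,\diag(1,\sigma_0^2)$.
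\end{cor}

\section{Proofs of the theorems}\label{sec4}
\subsection{Preliminaries}\label{sec4.1}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ may change from line to line, but do not depend on $n$, on the indices or on the spatial points in $[\delta,1-\delta]$.

Put $\phi_k(y)=\sqrt2\sin(\pi ky)$ and $\lambda_k=a+\pi^2\theta_2k^2$, where $a=\theta_1^2/(4\theta_2)-\theta_0$. The functions $e_k(y)=e^{-\kappa y/2}\phi_k(y)$, $k\ge1$, are the Dirichlet eigenfunctions of the operator in \eqref{spde}, with eigenvalues $-\lambda_k$. They form an orthonormal basis of $L^2([0,1],e^{\kappa y}\dd y)$. As in \citet{BB22}, the noise is $B_t=\sum_kW_t^ke_k$ with independent Brownian motions $W^k$. If $\xi_k$ denotes the $k$th coefficient of $\xi$ in this basis, the mild solution is given by
\begin{equation}\label{solution}
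e^{\kappa y/2}X_t(y)=\sum_{k\ge1}e^{-\lambda_kt}\xi_k\phi_k(y)+\sigma N_t(y),\qquad
N_t(y)=\sum_{k\ge1}\phi_k(y)\int_0^te^{-\lambda_k(t-s)}\,\dd W^k_s .
\end{equation}

\begin{assump}\label{init}
There is a constant $C$ such that $\E\big(\sum_kb_k\xi_k\big)^2\le C\sum_kb_k^2/k^2$ for all finitely supported real sequences $(b_k)$.
\end{assump}

The inequality extends by $L^2(\P)$-convergence to all $(b_k)$ with finite right-hand side. In particular, both series in \eqref{solution} converge in $L^2(\P)$.

In \citet{BB22} all $\lambda_k$ are positive, so that $\lambda_k\ge k^2/C$, and the $\xi_k$ are independent. They assume that either the $\xi_k$ are centered with $\sup_k\lambda_k\E\xi_k^2<\infty$, or the expected energy $\sum_k\lambda_k\E\xi_k^2$ is finite, cf.\ Assumption 2.2 of \citet{BT20}. Assumption \ref{init} follows by orthogonality in the first case and by the Cauchy--Schwarz inequality in the second.

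Define random vectors $Z_j,D_j\in\R^n$ with coordinates
\begin{align*}
Z_{j,i}&=(\pi\theta_2n)^{1/4}\big(N_{t_i}(y_j)-N_{t_{i-1}}(y_j)\big),\\
D_{j,i}&=(\pi\theta_2n)^{1/4}\sigma^{-1}\sum_{k\ge1}\big(e^{-\lambda_kt_i}-e^{-\lambda_kt_{i-1}}\big)\xi_k\phi_k(y_j).
\end{align*}
The $Z_j$ are jointly centered Gaussian and independent of the $D_j$. By \eqref{llm} and \eqref{solution},
\begin{equation}\label{V}
\varepsilon_j=\log V_j,\qquad V_j=n^{-1}|Z_j+D_j|^2 ,
\end{equation}
and $V_j>0$ almost surely because $Z_{j,1}$ has a density.

We compare the covariance blocks $K_{jl}=\E[Z_jZ_l^\top]$ with the Toeplitz matrix $T=(\gamma(i-i'))_{i,i'=1}^n$. Bounding the operator norm by absolute row sums and using dominated convergence, we have
\begin{equation}\label{T}
\|T\|\le\sum_{h\in\Z}|\gamma(h)|<\infty,\qquad
\frac2n\|T\|_F^2=2\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\gamma(h)^2\to\Gamma\pi .
\end{equation}

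\subsection{The covariance estimate}
\begin{lemma}\label{key}
For all $j\ne l$,
\[
|\tr K_{jj}-n|\le C,\qquad\|K_{jj}-T\|_F\le C,\qquad\|K_{jl}\|_F\le\frac C{|y_j-y_l|}.
\]
\end{lemma}

\begin{proof}
Fix $x,y\in[\delta,1-\delta]$. For $s>0$, consider the rescaled heat kernel and its remainder
\[
p(s)=\sqrt{\pi\theta_2}\sum_{k\ge1}e^{-\lambda_ks}\phi_k(x)\phi_k(y),\qquad r(s)=p(s)-\frac{\mathbf 1_{\{x=y\}}}{2\sqrt s}.
\]
We first show that $r(0+)=0$ and that, on $(0,2]$,
\begin{equation}\label{variation}
|r'(s)|\le Cs^{-1/2}\quad\text{if }x=y,\qquad\qquad
\int_0^2|r'(s)|\,\dd s\le\frac C{|x-y|}\quad\text{if }x\ne y .
\end{equation}
Since $\phi_k(x)\phi_k(y)=\cos(\pi k(x-y))-\cos(\pi k(x+y))$, Poisson summation gives the classical method of images formula
\[
p(s)=e^{-as}\sum_{q\in\Z}\big(g_s(x-y+2q)-g_s(x+y+2q)\big),\qquad g_s(z)=\frac{e^{-z^2/(4\theta_2s)}}{2\sqrt s}.
\]
The function $G(s)=g_s(1)$ vanishes at $0+$, and $G'$ is bounded and integrable on $(0,\infty)$. For $z\ne0$ we have $g_s(z)=|z|^{-1}G(s/z^2)$, and hence
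\[
g_{0+}(z)=0,\qquad|\partial_sg_s(z)|\le C|z|^{-3},\qquad\int_0^\infty|\partial_sg_s(z)|\,\dd s\le C|z|^{-1}.
\]
All arguments $z$ in the sum of images other than $x-y$ satisfy $|z|\ge2\delta$, and the sum of their $|z|^{-3}$ is at most $C$. Therefore
\[
p(s)=e^{-as}\big(g_s(x-y)+f(s)\big),\qquad\text{with }|f(s)|\le Cs\text{ and }|f'(s)|\le C .
\]
If $x=y$, then $r(s)=(e^{-as}-1)/(2\sqrt s)+e^{-as}f(s)$, which gives the claim. If $x\ne y$, then $g_s(x-y)+f(s)$ starts at zero and has total variation, and so also supremum, at most $C/|x-y|$ on $(0,2]$. The claim follows by the product rule.

Now take $x=y_j$ and $y=y_l$, allowing $j=l$, and put $F(t)=\int_0^{|t|}p(s)\,\dd s$. It\^o's isometry, applied to each mode, yields
\[
\sqrt{\pi\theta_2}\;\E[N_t(x)N_{t'}(y)]=\frac12\int_{|t-t'|}^{t+t'}p(s)\,\dd s=\frac12\big(F(t+t')-F(t-t')\big).
\]
We have $F(t)=\mathbf 1_{\{j=l\}}|t|^{1/2}+R(t)$ with $R(t)=\int_0^{|t|}r(s)\,\dd s$. Taking increments in $t$ and $t'$ gives
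\begin{equation}\label{cov}
(K_{jl})_{ii'}=\mathbf 1_{\{j=l\}}\big(\gamma(i-i')+\gamma(i+i'-1)\big)+\eta(i-i')+\eta(i+i'-1),
\end{equation}
where
\begin{align*}
\eta(h)&=\frac{\sqrt n}2\Big(R\big((h+1)\Delta_n\big)-2R(h\Delta_n)+R\big((h-1)\Delta_n\big)\Big)\\
&=\frac{\sqrt n}2\int_{-\Delta_n}^{\Delta_n}(\Delta_n-|u|)\,R''(h\Delta_n+u)\,\dd u .
\end{align*}
The integral form is valid also at $h=0$. Indeed, $R'$ is the odd extension of $r$, which is absolutely continuous on $[-2,2]$ because $r(0+)=0$. Almost every point of $[-2,2]$ lies in at most two of the intervals $[(h-1)\Delta_n,(h+1)\Delta_n]$, so
\begin{equation}\label{eta}
\sum_{|h|<2n}|\eta(h)|\le\frac2{\sqrt n}\int_0^2|r'(s)|\,\dd s,\qquad
|\eta(0)|\le\frac1{\sqrt n}\int_0^{\Delta_n}|r'(s)|\,\dd s .
\end{equation}

For fixed $i$, the $2n$ integers $i-i'$ and $i+i'-1$, $1\le i'\le n$, are distinct and of modulus less than $2n$. Each of the $n$ rows of the $\eta$-part of \eqref{cov} therefore has Euclidean norm at most $\sum_{|h|<2n}|\eta(h)|$. Its Frobenius norm is thus at most $2\int_0^2|r'|$. Together with \eqref{variation} and
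\[
\sum_{i,i'=1}^n\gamma(i+i'-1)^2\le\sum_{h\ge1}h\,\gamma(h)^2<\infty,
\]
this proves both Frobenius bounds. Finally, for $j=l$,
\[
\tr K_{jj}-n=n\,\eta(0)+\sum_{i=1}^n\big(\gamma(2i-1)+\eta(2i-1)\big),
\]
which is bounded by \eqref{variation}, \eqref{eta} and the summability of $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{weighted}}
Decompose the variables in \eqref{V} as $V_j-1=U_j+S_j$, where
\[
nU_j=|Z_j|^2-\tr K_{jj},\qquad nS_j=(\tr K_{jj}-n)+2Z_j^\top D_j+|D_j|^2 .
\]

\emph{Step 1: The Gaussian part.} Let $K=(K_{jl})$ be the covariance matrix of $Z=(Z_1^\top,\dots,Z_m^\top)^\top$, let $\Lambda=\diag(w_1I_n,\dots,w_mI_n)$, and put $M=\Lambda K$. The symmetric matrix $K^{1/2}\Lambda K^{1/2}$ has the same eigenvalues $\mu_1,\dots,\mu_{nm}$ as $M$. Diagonalizing it gives
\begin{equation}\label{chi}
\sqrt n\sum_{j=1}^mw_jU_j=\frac{Z^\top\Lambda Z-\E[Z^\top\Lambda Z]}{\sqrt n}\stackrel d=\frac1{\sqrt n}\sum_{\nu=1}^{nm}\mu_\nu(\zeta_\nu^2-1)
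\end{equation}
with independent standard normal $\zeta_\nu$. We compare $M$ with the symmetric matrix $M_0=\diag(w_1T,\dots,w_mT)$. Since $|y_j-y_l|\ge|j-l|/(Cm)$, Lemma \ref{key} implies
\[
\|M-M_0\|_F^2\le C\sum_{j=1}^mw_j^2\Big(1+\sum_{l\ne j}\frac{m^2}{(j-l)^2}\Big)\le Cm^2=o(n).
\]
Furthermore, $\tr M_0^2=\|M_0\|_F^2=\|T\|_F^2\le Cn$, so that
\[
|\tr M^2-\tr M_0^2|\le\|M-M_0\|_F\,\|M+M_0\|_F=o(n).
\]
With \eqref{T}, we obtain
\[
\frac2n\sum_\nu\mu_\nu^2=\frac2n\tr M^2\to\Gamma\pi,\qquad
\max_\nu|\mu_\nu|\le\|M\|\le\|T\|+\|M-M_0\|_F=o(\sqrt n).
\]
Hence the variance of \eqref{chi} tends to $\Gamma\pi$, and $n^{-2}\sum_\nu\mu_\nu^4\to0$. By Lyapunov's theorem, \eqref{chi} converges in distribution to $\mathcal N(0,\Gamma\pi)$.

\medskip
\emph{Step 2: The bias and the initial value.} On $[0,1]$, the functions $t\mapsto e^{-\lambda_kt}$ are monotone and uniformly bounded in $k$. Their increments over the grid are therefore at most $C\min(1,k^2/n)$ in modulus, and these moduli add up to at most $C$. Assumption \ref{init} gives
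\[
\E|D_j|^2\le C\sqrt n\sum_{k\ge1}\frac1{k^2}\sum_{i=1}^n\big(e^{-\lambda_kt_i}-e^{-\lambda_kt_{i-1}}\big)^2
\le C\sqrt n\sum_{k\ge1}\min\Big(\frac1{k^2},\frac1n\Big)\le C .
\]
By Lemma \ref{key} and \eqref{T}, $\|K_{jj}\|\le C$. Independence then yields
\[
\E(Z_j^\top D_j)^2=\E[D_j^\top K_{jj}D_j]\le C .
\]
Together with the trace bound in Lemma \ref{key}, this shows that $\E|S_j|\le C/n$.

\medskip
\emph{Step 3: The logarithm.} Since $Z_j$ is Gaussian, $\E U_j^2=2\|K_{jj}\|_F^2/n^2\le C/n$. With Step 2 and Markov's inequality, both $\sum_jU_j^2$ and $\sum_j|S_j|$ are $\mathcal O_\P(m/n)$. Consequently,
\[
\sum_{j=1}^m(V_j-1)^2\le2\sum_{j=1}^mU_j^2+2\Big(\sum_{j=1}^m|S_j|\Big)^2=\mathcal O_\P(m/n).
\]
In particular, $\max_j|V_j-1|\le1/2$ with probability tending to one. On this event we have $|\log V_j-(V_j-1)|\le(V_j-1)^2$ for all $j$. As $|w_j|\le1$, it follows that
\[
\sqrt n\,\Big|\sum_{j=1}^mw_j(\varepsilon_j-U_j)\Big|\le\sqrt n\sum_{j=1}^m\big((V_j-1)^2+|S_j|\big)=\mathcal O_\P(m/\sqrt n)=o_\P(1).
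\]
Step 1 and Slutsky's lemma complete the proof.\qed

\subsection{Proof of Theorem \ref{main}}
By \eqref{llm}, $Y=\Phi\beta+\varepsilon$. For a unit vector $u\in\R^2$, the vector $w=\Phi(\Phi^\top\Phi)^{-1/2}u$ has unit length, and
\[
u^\top\sqrt{nm}\,J_n^{1/2}(\hat\beta-\beta)=\sqrt n\,w^\top\varepsilon .
\]
Theorem \ref{weighted} and the Cram\'er--Wold device prove \eqref{normalized}.

Since $\frac14+\frac1{12}(1-2\delta)^2=\frac13(1-\delta+\delta^2)$, formula \eqref{J} shows that \eqref{design} is equivalent to $\Gamma\pi J_n^{-1}\to\Sigma$. So \eqref{design} implies \eqref{bb} by Slutsky's lemma. Conversely, suppose that \eqref{bb} holds, and let $J$ be any limit point of the bounded sequence $(J_n)$. Comparing \eqref{bb} with \eqref{normalized} along a subsequence gives $J^{1/2}\Sigma J^{1/2}=\Gamma\pi I_2$, that is, $J=\Gamma\pi\Sigma^{-1}$. Hence $\Gamma\pi J_n^{-1}\to\Sigma$, which is \eqref{design}.\qed

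\end{document}
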